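\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\res}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eigmin}{\operatorname{eig}_{\min}}

\title{Shallow Neural Networks with Asymmetrical Node Scaling:\\ A Second-Moment Proof of Global Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Caron, Ayed, Jung, Lee, Lee and Yang on the global convergence of gradient flow for wide shallow networks whose hidden nodes have unequal scalings. The proof uses one Gaussian integration by parts, Markov's inequality and a classical bound on the length of a gradient trajectory. It needs neither a matrix concentration inequality nor a bootstrap over the individual nodes. All four conclusions of the theorem are recovered with better constants, and its three conditions on the width are replaced by a single weaker one. The theorem for gradient descent follows from the same estimate.
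\end{abstract}

\section{Introduction}

Gradient methods often drive the training error of a wide neural network to zero, although the objective is not convex. This is well understood when each of the $m$ hidden nodes is multiplied by $1/\sqrt m$. The \emph{Neural Tangent Kernel} (NTK) is then almost deterministic and almost constant during training \citep{Jacot2018,Du2019a,Du2019b}, and the features barely move \citep{Chizat2019}. \citet{Caron2025} multiply node $j$ by $\sqrt{\lambda_j}$ instead, where
\begin{equation}\label{eq:scaling}
\lambda_j=\frac{\gamma}{m}+(1-\gamma)\frac{\widetilde\lambda_j}{\sum_{k=1}^m\widetilde\lambda_k}
\end{equation}
for some $\gamma\in[0,1]$ and a fixed nonincreasing probability sequence $(\widetilde\lambda_j)_{j\geq1}$. For $\gamma<1$, the kernel remains random at infinite width and features can be learnt. Their main theorem (Theorem~5.1 there) says that gradient flow still converges exponentially fast to a global minimum whenever $\gamma>0$ and $m$ is large. It also bounds the change in the kernel and in each weight vector.

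Their proof first controls the initial kernel by the matrix Chernoff inequality. It then assigns two radii to every node, proves a perturbation lemma for each of two parts of the kernel, and closes a bootstrap by tuning one auxiliary constant per node.

\paragraph{Main contributions.}
We prove this theorem in full by a shorter and more elementary route.
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{A variance bound replaces matrix concentration.} A one-dimensional integration by parts bounds the variance of the kernel of one node in terms of the quantities that already appear in the width hypothesis. Markov's inequality then suffices at initialisation. This is the new ingredient.
\item \emph{One Euclidean ball replaces the node-wise radii.} The triangle inequality bounds the kernel from below on a ball whose radius does not depend on $m$. By the classical argument of \L{}ojasiewicz, the trajectory is too short to leave that ball. The bounds on individual nodes are deduced afterwards.
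\end{enumerate}
As by-products, the logarithmic condition on the width disappears, and the leading polynomial condition improves by a factor $16n^2/\gamma$, where $n$ is the sample size. We also recover the gradient-descent theorem of \citet[Theorem~6.1]{Caron2025}, for a larger range of learning rates.

\paragraph{Organisation of the paper.}
Section~\ref{sec:related} reviews the earlier arguments and says what we take from them. Section~\ref{sec:setup} fixes the model. Section~\ref{sec:ntk} states two estimates on the kernel, and Sections~\ref{sec:gf} and~\ref{sec:gd} state the convergence theorems and check that they contain the original ones. Complete proofs are in the Supplementary Material. They use no lemma from the works cited.

\paragraph{Notations.}
We write $[n]=\{1,\ldots,n\}$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The least eigenvalue of a symmetric matrix $A$ is $\eigmin(A)$. A dot denotes a time derivative.

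\section{Related work}\label{sec:related}

\textbf{Asymmetrical scaling.} The only earlier proof of the theorem that we know is that of \citet[Appendices~D, E and~G]{Caron2025}, which adapts the scheme of \citet{Du2019a}. We keep their central observation that the kernel dominates $\gamma$ times the kernel with equal scalings. From \citet{Du2019a} we keep the use of Markov's inequality for the initial residual, and the integration of the speed of each node.

\medskip\noindent
\textbf{The kernel at initialisation.} \citet{Du2019a} bound the least eigenvalue by applying Hoeffding's inequality to each entry. \citet{Oymak2020}, \citet{Song2019} and \citet{Caron2025} obtain smaller widths from matrix concentration inequalities \citep{Tropp2012}. The machine-checked proof of \citet{Zhu2026} for $1/\sqrt m$ scaling takes the latter route too, and formalises Lieb's concavity theorem for that purpose. Our substitute is the Gaussian integration-by-parts identity \citep{Stein1981}. We use it as in the classical Landau--Kolmogorov inequalities, to bound a first derivative by the function and its second derivative. We have not seen it used in this way to control the width.

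\medskip\noindent
\textbf{Length of gradient trajectories.} The use of a gradient inequality to confine a trajectory and obtain a rate goes back to \citet{Lojasiewicz1963} and \citet{Polyak1963}. Versions for over-parameterised models are given by \citet[Theorem~2.1]{Oymak2019} and \citet{Chatterjee2022}. Our length estimates are instances of this argument, and we reprove them. Perturbing singular values of a Jacobian, rather than eigenvalues of a kernel, is also standard \citep{Oymak2020,Bartlett2021}. The lazy-training criterion of \citet[Theorem~5.1]{Bartlett2021} does not itself cover \eqref{eq:scaling}. It requires the Jacobian to have a small Lipschitz constant, and for $\gamma<1$ this constant does not vanish as $m\to\infty$.

\section{Problem setup}\label{sec:setup}

\subsection{Statistical model}

For an input $\x\in\R^d$ and weights $\W=(\w_1,\ldots,\w_m)\in\R^{md}$, the network outputs
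\[
f(\x;\W)=\sum_{j=1}^m\sqrt{\lambda_j}\,a_j\,\sigma\!\left(\frac{\w_j^\top\x}{\sqrt d}\right).
\]
The signs $a_j\in\{-1,1\}$ are not trained. The scalings are deterministic, and we only require that
\[
\sum_{j=1}^m\lambda_j=1\qquad\text{and}\qquad\lambda_j\geq\frac\gamma m\quad\text{for all }j\in[m],
\]
for some $\gamma\in(0,1]$. This covers \eqref{eq:scaling} whenever $\gamma>0$.

\subsection{Training}

Given data $(\x_i,y_i)_{i\in[n]}$, let $\res(\W)=(y_i-f(\x_i;\W))_{i\in[n]}$ be the residual and $L(\W)=\frac12\|\res(\W)\|^2$ the loss. Gradient flow and gradient descent with learning rate $\eta>0$ are
\[
\dot\W_t=-\nabla L(\W_t)\qquad\text{and}\qquad\W_{s+1}=\W_s-\eta\nabla L(\W_s).
\]
We write $\w_{tj}$ for the $j$th block of $\W_t$. For $\w\in\R^d$, let $G(\w)$ be the $n$-by-$d$ matrix with rows $\sigma'(\w^\top\x_i/\sqrt d)\,\x_i^\top/\sqrt d$. The kernel of one node and the neural tangent Gram (NTG) matrix are
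\[
H(\w)=G(\w)G(\w)^\top\qquad\text{and}\qquad\Theta(\W)=\sum_{j=1}^m\lambda_jH(\w_j).
\]
By the chain rule,
\begin{equation}\label{eq:grad}
\nabla_{\w_j}L=-\sqrt{\lambda_j}\,a_j\,G(\w_j)^\top\res,\qquad\text{so that}\qquad\|\nabla L\|^2=\res^\top\Theta\,\res.
\end{equation}

\subsection{Main assumptions}

The following four assumptions are in force throughout.

\begin{assumption}[Dataset]
There is $C>0$ such that $0<\|\x_i\|\leq1$ and $|y_i|\leq C$ for all $i\in[n]$.
\end{assumption}

\begin{assumption}[Activation function]
The function $\sigma$ is twice continuously differentiable, $|\sigma'|\leq1$, and $|\sigma''|\leq M$ for some $M>0$.
\end{assumption}

\begin{assumption}[Initialisation]
The vectors $\w_{0j}$ have law $\mathcal N(0,I_d)$, the signs $a_j$ are uniform, and all of them are independent.
\end{assumption}

\begin{assumption}[Non-degeneracy]\label{as:kappa}
The mean NTG matrix $\Theta^*=\E[H(\w_{01})]$ has $\kappa=\eigmin(\Theta^*)>0$.
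\end{assumption}

\citet{Caron2025}, who write $\kappa_n$ for $\kappa$, assume that $\sigma$ is analytic and not a polynomial, and that no two inputs are parallel. These conditions imply Assumption~\ref{as:kappa}; Appendix~\ref{app:kappa} recalls why. As in their paper, let
\[
C_1=\sup_{c\in(0,1]}\E_{z\sim\mathcal N(0,1)}\big[\sigma(cz/\sqrt d)^2\big],
\]
which is finite because $\sigma$ is Lipschitz. Put $B=C^2+C_1$. For a failure probability $\delta\in(0,1)$, our only condition on the width is
\begin{equation}\label{eq:width}
m\;\geq\;m_*=\frac{2^{11}n^2M^2B}{\kappa^4d^4\gamma\,\delta}.
\end{equation}

\section{Neural Tangent Kernel at and near initialisation}\label{sec:ntk}

\paragraph{Variance of the kernel of one node.}
The next lemma takes the place of the matrix Chernoff inequality.

\begin{lemma}\label{lem:var}
If $\w\sim\mathcal N(0,I_d)$, then $\displaystyle\E\|H(\w)-\Theta^*\|_F^2\leq\frac{36\,n^2M^2C_1}{\kappa^2d^4}$.
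\end{lemma}

The point of the lemma is the product $M^2C_1$. The bound $|\sigma'|\leq1$ alone gives a variance estimate without $M$, and the bound $|\sigma''|\leq M$ alone gives one without $C_1$. Neither estimate matches \eqref{eq:width}, since $M$ or $B$ may be small. Integration by parts produces two terms, and each of the two bounds handles one of them.

\paragraph{Minimum eigenvalue on a ball.}
Define a rate, a bound on the initial residual and a radius by
\[
\mu=\frac{\gamma\kappa}{2},\qquad R=\sqrt{\frac{2nB}{\delta}},\qquad D=\frac{2R}{\sqrt\mu}.
\]

\begin{proposition}\label{prop:ball}
If $m\geq m_*$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\|\res(\W_0)\|\leq R\qquad\text{and}\qquad\eigmin(\Theta(\W))\geq\mu\ \text{ whenever }\|\W-\W_0\|\leq D.
\end{equation}
\end{proposition}

Both statements are proved in Appendix~\ref{app:ntk}. On the event \eqref{eq:event}, the rest of the analysis is deterministic.

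\section{Global convergence analysis for gradient flow}\label{sec:gf}

The main theorem says that the NTG matrix stays positive definite, that the loss decays exponentially, and that node $j$ moves by at most a constant times $\sqrt{\lambda_j}$.

\begin{theorem}[Global convergence, gradient flow]\label{thm:gf}
Let $\delta\in(0,1)$ and $m\geq m_*$. With probability at least $1-\delta$, gradient flow satisfies, simultaneously for all $t\geq0$:
\begin{enumerate}[label=(\alph*)]
\item $\eigmin(\Theta(\W_t))\geq\gamma\kappa/2$;
\item $L(\W_t)\leq e^{-\gamma\kappa t}L(\W_0)$;
\item $\displaystyle\|\w_{tj}-\w_{0j}\|\leq\frac{n\sqrt{\lambda_j}}{\kappa d^{1/2}}\sqrt{\frac{2^3B}{\gamma^2\delta}}$ for all $j\in[m]$;
\item $\displaystyle\|\Theta(\W_t)-\Theta(\W_0)\|_2\leq\frac{2^{5/2}n^2MB^{1/2}}{\kappa d^2\gamma\,\delta^{1/2}}\Big(\sum_{j=1}^m\lambda_j^2\Big)^{1/2}$.
\end{enumerate}
\end{theorem}

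\begin{remark}
This contains Theorem~5.1 of \citet{Caron2025}. That theorem assumes
\[
m\geq\max\left(\frac{2^3n\log\frac{2n}{\delta}}{\kappa d},\ \frac{2^{10}n^3M^2B}{\kappa^3d^3\gamma^2\delta},\ \frac{2^{15}n^4M^2B}{\kappa^4d^4\gamma^2\delta}\right),
\]
and the third entry equals $16n^2m_*/\gamma\geq m_*$. Each of its conclusions is weaker than the one above. It has $\gamma\kappa/4$ in (a), the exponent $-\gamma\kappa t/2$ in (b), and $2^7$ for $2^3$ in (c). In (d), it has $2^5$ for $2^{5/2}$, and an additional nonnegative term on the right.
\end{remark}

\paragraph{Sketch of the proof.}
Let $\rho_t=\|\res(\W_t)\|$. While the flow is in the ball of Proposition~\ref{prop:ball}, identity \eqref{eq:grad} yields
\[
-\dot\rho_t\;\geq\;\sqrt\mu\,\|\dot\W_t\|\;\geq\;\mu\rho_t.
\]
By the first inequality, the path has length at most $R/\sqrt\mu=D/2$, so it stays in the ball and (a) holds. Comparing the outer terms gives (b). Integrating the speed of node $j$ gives (c), and the Lipschitz continuity of $H$ turns (c) into (d). Appendix~\ref{app:gf} has the details.

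\section{Global convergence analysis for gradient descent}\label{sec:gd}

The discrete iteration converges at the same width and on the same event.

\begin{theorem}[Global convergence, gradient descent]\label{thm:gd}
Let $\delta\in(0,1)$ and $m\geq m_*$, and let $\eta>0$ satisfy
\begin{equation}\label{eq:eta}
\frac{\eta n}{d}+\frac{\eta nM}{d}\sqrt{\frac{2B}{\delta}}\leq1.
\end{equation}
With probability at least $1-\delta$, we have $L(\W_s)\leq(1-\eta\gamma\kappa/2)^sL(\W_0)$ for all integers $s\geq0$.
\end{theorem}

The proof, in Appendix~\ref{app:gd}, replaces the length integral by a telescoping sum.

\begin{remark}
Theorem~6.1 of \citet{Caron2025} has the same conclusion; the constant $\alpha$ in its statement is set to $\eta\gamma\kappa/2$ in its proof. With $\beta=(1-\eta\gamma\kappa/2)^{1/2}$, its hypotheses include
\[
\eta<\frac{\gamma\kappa d^2}{8n^2},\qquad\eta<\frac{\gamma\kappa d^2\delta^{1/2}}{2^{9/2}n^2MB^{1/2}},\qquad m\geq\frac{2^{11}\eta^2n^4M^2B}{\kappa^2d^4(1-\beta)^2\delta}.
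\]
Since $\kappa d\leq1$ by \eqref{eq:diag} below, the first two bound the terms of \eqref{eq:eta} by $1/8$ and $1/16$. Since $1-\beta\leq1-\beta^2=\eta\gamma\kappa/2$, the third gives $m\geq4n^2m_*/\gamma$. Theorem~\ref{thm:gd} therefore contains that result.
\end{remark}

\section{Discussion, limitations and further work}

Global convergence under asymmetrical scaling follows from two second-moment bounds and a length estimate. The argument also shows why convergence is compatible with feature learning. A ball of fixed radius leaves room for a few nodes to move by a constant amount. Such moves can change $\Theta$ substantially, but they have little effect on the equally weighted kernel that provides the lower bound.

We do not claim that $m_*$ is optimal. The factor $(\kappa d)^{-4}$ is needed only at initialisation, and the passage to the ball needs only $(\kappa d)^{-2}$. A sharper form of Lemma~\ref{lem:var} would thus reduce the width further. The proof uses the bound on $\sigma''$, so it does not cover the ReLU variant in the supplement of \citet{Caron2025}. Their feature-learning results are proved independently of the convergence theorem, and we have not revisited them.

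\begin{thebibliography}{99}

\bibitem[Bartlett et al.(2021)]{Bartlett2021}
P.~L. Bartlett, A.~Montanari and A.~Rakhlin. Deep learning: a statistical viewpoint. \emph{Acta Numerica}, 30:87--201, 2021.

\bibitem[Caron et al.(2025)]{Caron2025}
F.~Caron, F.~Ayed, P.~Jung, H.~Lee, J.~Lee and H.~Yang. Over-parameterised shallow neural networks with asymmetrical node scaling: global convergence guarantees and feature learning. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2302.01002.

\bibitem[Chatterjee(2022)]{Chatterjee2022}
S.~Chatterjee. Convergence of gradient descent for deep neural networks. arXiv:2203.16462, 2022.

\bibitem[Chizat et al.(2019)]{Chizat2019}
L.~Chizat, E.~Oyallon and F.~Bach. On lazy training in differentiable programming. In \emph{NeurIPS}, 2019.

\bibitem[Du et al.(2019a)]{Du2019a}
S.~S. Du, X.~Zhai, B.~P\'oczos and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. In \emph{ICLR}, 2019.

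\bibitem[Du et al.(2019b)]{Du2019b}
S.~S. Du, J.~D. Lee, H.~Li, L.~Wang and X.~Zhai. Gradient descent finds global minima of deep neural networks. In \emph{ICML}, 2019.

\bibitem[Jacot et al.(2018)]{Jacot2018}
A.~Jacot, F.~Gabriel and C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}, 2018.

\bibitem[{\L}ojasiewicz(1963)]{Lojasiewicz1963}
S.~{\L}ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, pp.~87--89. CNRS, 1963.

\bibitem[Oymak and Soltanolkotabi(2019)]{Oymak2019}
S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? In \emph{ICML}, 2019.

\bibitem[Oymak and Soltanolkotabi(2020)]{Oymak2020}
S.~Oymak and M.~Soltanolkotabi. Toward moderate overparameterization: global convergence guarantees for training shallow neural networks. \emph{IEEE Journal on Selected Areas in Information Theory}, 1(1):84--105, 2020.

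\bibitem[Pinkus(2015)]{Pinkus2015}
A.~Pinkus. \emph{Ridge Functions}. Cambridge University Press, 2015.

\bibitem[Polyak(1963)]{Polyak1963}
B.~T. Polyak. Gradient methods for the minimisation of functionals. \emph{USSR Computational Mathematics and Mathematical Physics}, 3(4):864--878, 1963.

\bibitem[Song and Yang(2019)]{Song2019}
Z.~Song and X.~Yang. Quadratic suffices for over-parametrization via matrix Chernoff bound. arXiv:1906.03593, 2019.

\bibitem[Stein(1981)]{Stein1981}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem[Tropp(2012)]{Tropp2012}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

\bibitem[Zhu(2026)]{Zhu2026}
H.~Zhu. Verifying and strengthening neural tangent kernel theory. arXiv:2611.27487, 2026.

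\end{thebibliography}

\newpage
\appendix
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

\section*{Supplementary Material}

Appendices~\ref{app:bounds}--\ref{app:gf} form the complete proof of Theorem~\ref{thm:gf}. Appendix~\ref{app:gd} treats gradient descent. Appendix~\ref{app:kappa} recalls a known sufficient condition for $\kappa>0$.

\section{Useful bounds}\label{app:bounds}

Put $p=\sqrt{n/d}$ and $\ell=M\sqrt n/d$. Each row of $G$ has norm at most $1/\sqrt d$ and is $(M/d)$-Lipschitz in $\w$. Hence
\begin{equation}\label{eq:G}
\|G(\w)\|_F\leq p,\qquad\|G(\w)-G(\w')\|_F\leq\ell\,\|\w-\w'\|.
\end{equation}
The identity $PP^\top-QQ^\top=(P-Q)P^\top+Q(P-Q)^\top$ then gives
\begin{equation}\label{eq:H}
\|H(\w)-H(\w')\|_F\leq2p\,\|G(\w)-G(\w')\|_F.
\end{equation}
Finally, let $\w\sim\mathcal N(0,I_d)$ and $Z_i=\w^\top\x_i/\sqrt d$. Since $\kappa\leq\Theta^*_{ii}$,
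\begin{equation}\label{eq:diag}
\kappa d\leq\E[\sigma'(Z_i)^2]\leq1\qquad\text{for all }i\in[n].
\end{equation}

\section{Proofs of the results of Section~\ref{sec:ntk} on the NTG matrix}\label{app:ntk}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Fix $i$ and write $Z=Z_i$. Then $Z\sim\mathcal N(0,\tau^2)$ with $\tau=\|\x_i\|/\sqrt d>0$, and $\E[\sigma(Z)^2]\leq C_1$. The function $\phi=\sigma\sigma'$ and its derivative grow at most linearly, so integration by parts gives $\E[\phi'(Z)]=\tau^{-2}\E[Z\phi(Z)]$. By \eqref{eq:diag} and Cauchy--Schwarz,
\[
\kappa d\leq\E[\sigma'(Z)^2]=\tau^{-2}\,\E[Z\sigma(Z)\sigma'(Z)]-\E[\sigma(Z)\sigma''(Z)]\leq\sqrt{C_1}\,\Big(\frac1\tau+M\Big).
\]
Let $\varepsilon_i=\big(\E[(\sigma'(Z)-\sigma'(0))^2]\big)^{1/2}$. We have both $\varepsilon_i\leq M\tau$ and $\varepsilon_i\leq2$. Multiplying the last display by $\varepsilon_i$ therefore gives
\[
\kappa d\,\varepsilon_i\leq\sqrt{C_1}\,\Big(\frac{\varepsilon_i}{\tau}+M\varepsilon_i\Big)\leq3M\sqrt{C_1}.
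\]
The mean minimises the mean squared distance, so \eqref{eq:H} yields
\[
\E\|H(\w)-\Theta^*\|_F^2\leq\E\|H(\w)-H(0)\|_F^2\leq4p^2\,\E\|G(\w)-G(0)\|_F^2\leq\frac{4n}{d}\sum_{i=1}^n\frac{\varepsilon_i^2}{d}\leq\frac{36\,n^2M^2C_1}{\kappa^2d^4}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ball}]
Averaging over the independent signs $a_j$ removes all cross terms, so
\[
\E\|\res(\W_0)\|^2=\sum_{i=1}^n\big(y_i^2+\E[\sigma(Z_i)^2]\big)\leq nB.
\]
The matrix $\bar H=\frac1m\sum_jH(\w_{0j})$ is an average of $m$ independent copies of $H(\w)$. By Markov's inequality, Lemma~\ref{lem:var} and \eqref{eq:width},
\[
\Pr\big(\|\res(\W_0)\|>R\big)\leq\frac\delta2,\qquad
\Pr\Big(\|\bar H-\Theta^*\|_F>\frac\kappa4\Big)\leq\frac{16}{\kappa^2}\cdot\frac{36\,n^2M^2C_1}{m\kappa^2d^4}\leq\frac{576}{2^{11}}\,\delta<\frac\delta2.
\]
Suppose that neither event occurs. For any unit vector $\bv\in\R^n$, set
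\[
N(\W)=\Big(\frac1m\sum_{j=1}^m\|G(\w_j)^\top\bv\|^2\Big)^{1/2}.
\]
Then $N(\W_0)^2=\bv^\top\bar H\bv\geq3\kappa/4$. If $\|\W-\W_0\|\leq D$, the triangle inequality in $\R^{md}$, together with \eqref{eq:G}, \eqref{eq:width} and \eqref{eq:diag}, gives
\[
|N(\W)-N(\W_0)|^2\leq\frac{\ell^2D^2}{m}=\frac{16\,n^2M^2B}{m\,\kappa d^2\gamma\delta}\leq\frac{\kappa(\kappa d)^2}{128}\leq\frac{\kappa}{128}.
\]
Thus $N(\W)\geq\sqrt{3\kappa/4}-\sqrt{\kappa/128}\geq\sqrt{\kappa/2}$. Since $\lambda_j\geq\gamma/m$, we conclude that
\[
\bv^\top\Theta(\W)\bv=\sum_{j=1}^m\lambda_j\|G(\w_j)^\top\bv\|^2\geq\gamma N(\W)^2\geq\mu.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:gf} on gradient flow}\label{app:gf}

Work on the event \eqref{eq:event} and put $\rho_t=\|\res(\W_t)\|$. The loss is $C^2$ and does not increase along the flow, so $\|\dot\W_t\|\leq p\rho_0$ by \eqref{eq:grad} and \eqref{eq:G}. The flow is therefore unique and defined for all $t\geq0$. If $\rho_t=0$ for some $t$, the flow is constant by uniqueness and (a)--(d) are immediate. So assume that $\rho_t>0$ for all $t$.

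Let $T=\inf\{t:\|\W_t-\W_0\|\geq D\}$. For $t<T$, \eqref{eq:grad} and \eqref{eq:event} give $\|\dot\W_t\|\geq\sqrt\mu\,\rho_t$. Also $\rho_t\dot\rho_t=\frac{d}{dt}L(\W_t)=-\|\dot\W_t\|^2$. Hence
\begin{equation}\label{eq:chain}
-\dot\rho_t=\frac{\|\dot\W_t\|^2}{\rho_t}\geq\sqrt\mu\,\|\dot\W_t\|\geq\mu\rho_t.
\end{equation}
Integrating the first inequality gives $\|\W_t-\W_0\|\leq\rho_0/\sqrt\mu\leq D/2$ for all $t<T$. By continuity $T=\infty$, which proves~(a). The outer terms of \eqref{eq:chain} give $\rho_t\leq e^{-\mu t}\rho_0$, which is~(b).

By \eqref{eq:grad} and \eqref{eq:G},
\[
\|\w_{tj}-\w_{0j}\|\leq p\sqrt{\lambda_j}\int_0^\infty\rho_u\,du\leq\frac{pR}{\mu}\sqrt{\lambda_j}.
\]
This is~(c), because $pR/\mu=2^{3/2}nB^{1/2}/(\kappa d^{1/2}\gamma\delta^{1/2})$. Finally, by \eqref{eq:G}, \eqref{eq:H} and Cauchy--Schwarz with $\sum_j\lambda_j=1$,
\[
\|\Theta(\W_t)-\Theta(\W_0)\|_2\leq2p\ell\sum_j\lambda_j\|\w_{tj}-\w_{0j}\|\leq2p\ell\,\frac{pR}{\mu}\sum_j\lambda_j^{3/2}\leq2p\ell\,\frac{pR}{\mu}\Big(\sum_j\lambda_j^2\Big)^{1/2}.
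\]
This is~(d), because $2p\ell=2nM/d^{3/2}$.\qed

\section{Proof of Theorem~\ref{thm:gd} on gradient descent}\label{app:gd}

Work on the event \eqref{eq:event}. Put $\res_s=\res(\W_s)$, $\rho_s=\|\res_s\|$ and $\Delta_s=\W_{s+1}-\W_s$. Condition \eqref{eq:eta} reads $\eta(p^2+\ell R)\leq1$. It implies $\eta\mu\leq1$, since $\mu\leq1/d\leq p^2$.

The Jacobian $J$ of $\res$ has blocks $-\sqrt{\lambda_j}\,a_jG(\w_j)$. By \eqref{eq:G}, it has norm at most $p$ and is $\ell$-Lipschitz. Hence
\[
\|\res_{s+1}-\res_s\|\leq p\|\Delta_s\|,\qquad\|\res_{s+1}-\res_s-J(\W_s)\Delta_s\|\leq\frac\ell2\|\Delta_s\|^2.
\]
As $J(\W_s)^\top\res_s=-\Delta_s/\eta$, it follows that
\[
\rho_{s+1}^2=\rho_s^2+2\res_s^\top(\res_{s+1}-\res_s)+\|\res_{s+1}-\res_s\|^2\leq\rho_s^2-\Big(\frac2\eta-\ell\rho_s-p^2\Big)\|\Delta_s\|^2.
\]
By induction, for all $s$ we have $\rho_s\leq R$ and
\begin{equation}\label{eq:descent}
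\rho_s^2-\rho_{s+1}^2\geq\|\Delta_s\|^2/\eta.
\end{equation}

Suppose that $\|\W_s-\W_0\|\leq D$. Then $\|\Delta_s\|\geq\eta\sqrt\mu\,\rho_s$ by \eqref{eq:grad} and \eqref{eq:event}. Combining this with \eqref{eq:descent} and $\rho_s^2-\rho_{s+1}^2\leq2\rho_s(\rho_s-\rho_{s+1})$ gives
\[
\rho_{s+1}^2\leq(1-\eta\mu)\rho_s^2\qquad\text{and}\qquad\|\Delta_s\|\leq\frac{2(\rho_s-\rho_{s+1})}{\sqrt\mu}.
\]
Both are trivial if $\rho_s=0$. If $\W_0,\ldots,\W_s$ all lie in the ball, the second inequality telescopes to $\|\W_{s+1}-\W_0\|\leq2R/\sqrt\mu=D$. All iterates therefore lie in the ball, and the first inequality holds at every step.\qed

\section{Positivity of the minimum eigenvalue}\label{app:kappa}

Suppose that $\sigma$ is analytic and not a polynomial, and that no two inputs are parallel. The fact that $\kappa>0$ is due to \citet{Du2019b}. We recall a proof by the standard differentiation argument for ridge functions (see \citealp{Pinkus2015}).

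Let $\bv^\top\Theta^*\bv=\E\|G(\w)^\top\bv\|^2=0$. By continuity, $\sum_kv_k\,\sigma'(\w^\top\x_k/\sqrt d)\,\x_k=0$ for every $\w\in\R^d$. Fix $i$. For each $k\neq i$, differentiate this identity once in a direction orthogonal to $\x_k$ but not to $\x_i$. Only the $i$th term survives, so $v_i\,\sigma^{(n)}(\w^\top\x_i/\sqrt d)\,\x_i=0$ for every $\w$. Since $\x_i\neq0$ and $\sigma^{(n)}$ is not identically zero, $v_i=0$. Hence $\bv=0$ and $\kappa>0$.\qed

\end{document}
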